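\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{assume}{Assumption}
\newtheorem{constraint}{Constraint}
\newtheorem*{remark}{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\ths}{\theta^\star}
\newcommand{\Rc}{\overline{R}_T}

\title{Reading Hidden Contexts from the Baseline: Minimax Regret of Multi-Task Linear Bandits with Stage-wise Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stage-wise conservative linear bandits with $M$ agents and hidden contexts, in the model of Lin and Moothedath. Before acting, each agent is told the expected reward of its baseline action. This number depends on the hidden context through the unknown reward parameter. We ask whether it lets the agents compete with a \emph{clairvoyant} who sees the context. Suppose that each context distribution has at most $K$ atoms, and that contexts with different rewards have different baseline rewards. We give an algorithm that, with high probability, always earns a $1-\alpha$ fraction of the baseline reward in the realized context. Its clairvoyant regret in dimension $d$ is $\widetilde O\big(d\sqrt{KMT}+K^d(dM+d^2\alpha^{-2})\big)$. The first term is optimal in $d$, $K$, $M$ and $T$. For fixed $d\ge4$ so is the second, which determines the minimax regret up to logarithmic factors. The exponential term is due to safety alone: without the constraint it falls to $dM$. An exponential cost remains with three actions and a fixed baseline action. We extend the upper bound to rounded baseline rewards, and show that withholding the baseline reward forces linear regret.
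\end{abstract}

\begin{IEEEkeywords}
Conservative bandits, hidden contexts, multi-task learning, safe exploration, minimax regret
\end{IEEEkeywords}

\section{Introduction}
A contextual bandit (CB) learner repeatedly picks an action whose reward depends on a context. Lin and Moothedath \cite{LM} add three features to the linear version of this problem. First, the context is hidden, and only a distribution from which it is drawn is announced. Second, every action must earn a fixed fraction of the reward of a baseline policy. Third, $M$ agents with related tasks learn together.

The first two features interact. The baseline responds to the \emph{realized} context, and the agents know its action and expected reward when they decide. The baseline therefore leaks information about the context. A trace of this may be visible in Appendix~C of \cite{LM}, where a cumulative regret curve eventually decreases. Regret there is measured against the best action for the announced distribution. It cannot decrease in expectation unless information about the context reaches the agent, and within the model the baseline is the only channel.

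In this paper we ask how much the leak is worth. \emph{Can the agents safely do as well as if they saw the context, and at what cost?} The difficulty is that the leak is encoded by the unknown parameter, and the context is never revealed afterwards. Two parameters can produce identically distributed baseline rewards and yet decode them in opposite ways (Appendix~\ref{app:toy}). Only noisy rewards can then separate them, and acting on the wrong decoding is unsafe.

\subsection{Our Contributions}
Let $K$ bound the number of atoms of each context distribution. We take the baseline rewards to be bounded below by a constant.
\begin{enumerate}
\item We show that $d\log_2K$ bits of advice decode the whole sequence of hidden contexts (Lemma~\ref{lem:decode}). From this we build a safe algorithm with clairvoyant regret $\widetilde O\big(d\sqrt{KMT}+K^d(dM+d^2\alpha^{-2})\big)$ (Theorem~\ref{thm:upper}). Against the benchmark of \cite{LM,KK}, its regret can be negative and linear in $MT$.
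\item We prove that the term $d\sqrt{KMT}$ is necessary even without the constraint (Theorem~\ref{thm:sqrt}). Inferring the context from the baseline thus costs a factor $\sqrt K$ over observing it.
\item We prove that every safe algorithm can be made to lose order $(K/2d)^d(M+\alpha^{-2})$ when the horizon allows it (Theorem~\ref{thm:safe}). This holds even against the weaker benchmark of \cite{LM}. For fixed $d\ge 4$, the minimax clairvoyant regret is therefore
\[
\widetilde\Theta\Big(\min\big\{MT,\ \sqrt{KMT}+K^d(M+\alpha^{-2})\big\}\Big).
\]
A second construction gives a cost of order $2^d$ with three actions, a fixed baseline action and $K=2d^5$.
\item We show that baseline rewards of finite precision give the same leading term (Theorem~\ref{thm:round}). If they are withheld, safety forces linear regret (Proposition~\ref{prop:unknown}).
\end{enumerate}

\subsection{Related Work}
\noindent{\bf Hidden contexts:} Kirschner and Krause \cite{KK} introduced context distributions. They consider the clairvoyant benchmark and set it aside, since it gives linear regret in general. The conservative versions \cite{Lin22,LM} keep the weaker benchmark. Noisy or partially observed features are studied without a baseline in \cite{GXM,DGJ}. The idea that a default \emph{action} carries information about a hidden variable appears in causal bandits \cite{BFP}. We know of no work that decodes the context from the baseline reward.

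\noindent{\bf Stage-wise constraints:} With observed features, stage-wise conservative learning has regret $\widetilde O(\sqrt T)$ and polynomial dependence on $d$ \cite{KB,MTA}. A recent multi-task extension is \cite{LM26}. For a separate linear cost, \cite{PGB} gives polynomial upper bounds and a lower bound quadratic in the inverse safety gap. Realized noisy costs are treated in \cite{DP}. In our problem the rewards are also linear, but the cost of safety is exponential in $d$. Bounding the information available before a first risky action is a known device, used in \cite{Sal} for safe control. What is new here is the construction of exponentially many instances that exact baseline rewards cannot separate.

\noindent{\bf Model selection and tools:} Our decoders act as candidate feature maps. Given Lemma~\ref{lem:decode}, the feature selection method of \cite{MTAAG} would yield regret $\widetilde O(d\sqrt{|\A|T})$ for one agent with action set $\A$ and no constraint. Our bound allows any number of actions, parallel agents and the constraint. Indexing experts by short advice follows \cite{BPS}. Our sampling rule is the log-determinant form \cite{FGMZ} of SquareCB \cite{FR}. We count exploratory rounds by an eluder argument \cite{RVR} and by the triangular criterion for polynomials \cite{BF}.

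\section{Stochastic Linear Contextual Bandits}
\noindent{\bf Linear CBs with context distributions:} The mean reward of action $x$ in context $c$ is $\phi(x,c)^\top\ths$, with $\phi$ known and $\ths\in\bR^d$ unknown. The learner sees a distribution $\mu_t$ but not the draw $c_t\sim\mu_t$. Running UCB on the averaged features gives regret $\widetilde O(d\sqrt T)$ against the action that is best on average under $\mu_t$ \cite{KK}.

\noindent{\bf Linear CBs with stage-wise constraints:} The learner is given a baseline action and its mean reward $r$, and must earn at least $(1-\alpha)r$ in each round. To explore safely, the algorithms in \cite{KB,MTA,LM} play convex combinations of the baseline feature and another vector. We allow such combinations with available actions only.

\section{Problem Formulation and Notation}
\noindent{\bf Notations:} We write $[m]=\{1,\dots,m\}$, $\|z\|_V^2=z^\top Vz$ and $n=MT$. The standard basis vectors are $e_1,e_2,\dots$. A \emph{pull} is a pair $j=(t,i)$ of a round and an agent. The symbols $C$ and $c_0$ denote positive absolute constants that may change between lines. The notation $\widetilde O$ hides logarithms of $n$, $K$ and $1/\delta$.

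\noindent{\bf Problem Formulation:} As in \cite{LM}, the tasks are described by known feature maps $\phi_i(x,c)\in\bR^d$, $i\in[M]$, and a shared parameter $\ths$. The action set $\A$ is finite and of any size. Round $t$ has four steps.
\begin{enumerate}
\item The environment announces $\mu_t$, which may depend on the past. Its support is listed as $c_{t,1},\dots,c_{t,K}$, with repetitions allowed. A hidden context $c_t\sim\mu_t$ is drawn.
\item For $j=(t,i)$, agent $i$ receives a \emph{report} $(b_j,r_j)$. Here $b_j\in\A$ is the baseline action and $r_j=\phi_i(b_j,c_t)^\top\ths$. The rule that selects $b_j$ is arbitrary and may use $c_t$ and $\ths$.
\item The agent plays a \emph{blend} $a_j=(x,\rho)\in\A\times[0,1]$. The feature of a blend $a=(x,\rho)$ is $z_j(a,c)=(1-\rho)\phi_i(b_j,c)+\rho\phi_i(x,c)$, and we identify $x$ with $(x,1)$. The agent observes $y_j=f_j^\star(a_j)+\eta_j$, where $f^\star_j(a)=z_j(a,c_t)^\top\ths$.
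\item A server shares the reports, blends and rewards of the round.
\end{enumerate}

\begin{constraint}[Constraint 2 of \cite{LM}]\label{con}
For a given $\alpha\in(0,1]$, every pull satisfies $f_j^\star(a_j)\ge(1-\alpha)r_j$.
\end{constraint}

The \emph{clairvoyant regret} is
\[
\Rc=\sum_j\Big(\max_{x\in\A}f_j^\star(x)-f^\star_j(a_j)\Big).
\]
The regret $R_T$ of \cite{LM} replaces the maximum by $f_j^\star(x_j^\star)$, where $x_j^\star$ maximizes $\bE_{c\sim\mu_t}\phi_i(x,c)^\top\ths$. Thus $R_T\le\Rc$.

\begin{assume}\label{as:noise}
Given everything up to and including the blends of a round, its $M$ noise variables are independent and $1$-subGaussian.
\end{assume}
\begin{assume}\label{as:bound}
We have $\|\ths\|\le1$, $\|\phi_i(x,c)\|\le1$ and $\phi_i(x,c)^\top\ths\in[0,1]$. Also $r_j\ge r_l$ for a known $r_l>0$. We put $\gamma=\alpha r_l$.
\end{assume}
\begin{assume}[Separating baseline]\label{as:sep}
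If $\phi_i(b_j,c_{t,k})^\top\ths=r_j$, then $\phi_i(x,c_{t,k})^\top\ths=f_j^\star(x)$ for all $x\in\A$.
\end{assume}

Assumption~\ref{as:sep} is our addition to the model. It says that an agent who knew $\ths$ could infer the current rewards from the report. If the context set is countable and each map $c\mapsto\phi_i(x,c)$ is injective, it holds for Lebesgue-almost every $\ths$. Some condition of this kind is needed, since a fixed baseline action with constant reward reveals nothing.

An algorithm is \emph{$\delta$-safe} if, on every instance satisfying the assumptions, Constraint~\ref{con} holds with probability at least $1-\delta$.

\section{Safe Learning by Decoding the Baseline}
\subsection{Proposed Algorithm}
Algorithm~\ref{alg} maintains hypotheses about the parameter and the decoding together. If a promising action might be unsafe, the agent probes it at a safe weight. Otherwise it samples among the promising actions.

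\noindent{\bf Construction of the decoders:} For $j=(t,i)$ let
\[
H_{j,k}=\{\theta\in\bR^d:\phi_i(b_j,c_{t,k})^\top\theta=r_j\}.
\]
There is one decoder for each word $w\in[K]^d$, so their number is $N=K^d$. A decoder keeps an affine set $S$, initially $\bR^d$, and a pointer to the first letter of $w$. At pull $j$ it outputs a context $c_j^w$, as follows.
\begin{itemize}
\item If $S\subseteq H_{j,k}$ for some $k$, it outputs $c_{t,k}$ for the least such $k$.
\item Otherwise it \emph{consults} its word and outputs $c_{t,k}$, where $k$ is the current letter.
\end{itemize}
After a round $t$ in which it consulted the letter $k$, it replaces $S$ by $S\cap\bigcap_iH_{(t,i),k}$ and advances the pointer by one. Letters after the $d$th are read as $1$. Each agent can compute $c_j^w$ before acting.

\noindent{\bf Construction of the confidence set:} A \emph{hypothesis} is a pair $h=(w,\theta)$ with $\|\theta\|\le1$. It predicts $f_j^h(a)=z_j(a,c_j^w)^\top\theta$. Its loss is $L_t(h)=\sum(y_l-f_l^h(a_l))^2$, summed over the pulls $l$ before round $t$.

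We call $h$ \emph{coherent} at $j$ if $\phi_i(b_j,c_j^w)^\top\theta=r_j$, and $z_j(\cdot,c_{t,k})^\top\theta=f_j^h$ whenever $\theta\in H_{j,k}$. Put
\[
\Lambda=(d+1)\log(1+2n)+2\log(3N/\delta),\qquad\beta=2\Lambda+1.
\]
The set $\B_j$ consists of the hypotheses with $L_t(h)\le\min_{h'}L_t(h')+\beta$ that are coherent at $j$ and at all pulls of earlier rounds.

\noindent{\bf Construction of the promising set:} Let $A_j^h(x)=f_j^h(x)-f_j^h(b_j)$. Define
\[
\X_j=\{b_j\}\cup\{x:A_j^h(x)\ge0\text{ for some }h\in\B_j\},\qquad
\underline A_j(x)=\inf_{h\in\B_j}A_j^h(x),
\]
with $\inf\emptyset=+\infty$. The \emph{width} of a blend $a$ is $\sup_{h,h'\in\B_j}|f_j^h(a)-f_j^{h'}(a)|$.

\noindent{\bf Sampling distribution:} Let $\pi_1$ be the uniform distribution on hypotheses, and let $d\pi_t\propto e^{-L_t/4}d\pi_1$. Let $\hat f_j(x)$ be the lower median of $f_j^h(x)$ under $h\sim\pi_t$.

Consider the functions on $\X_j$ spanned by $1$, by $\hat f_j$, and by the coordinates of $\phi_i(\cdot,c_{t,k})$ for $k\in[K]$. This space has dimension at most $q=\min\{|\A|,Kd+2\}$. Let $v(x)$ list the values at $x$ of a basis. With $\lambda=\sqrt{nq/\Lambda}$, define the distribution $p_j$ on $\X_j$ by
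\begin{equation}\label{eq:p}
p_j\in\arg\max_p\Big\{\bE_p\hat f_j+\lambda^{-1}\log\det\bE_p[vv^\top]\Big\}.
\end{equation}

\begin{algorithm}[h]
\caption{Decode-and-Probe}\label{alg}
\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
\For{each agent $i$ in parallel, with $j=(t,i)$}
\State Observe $\mu_t$ and $(b_j,r_j)$, run the decoders, and form $\B_j$ and $\X_j$
\If{some $x\in\X_j$ has $\underline A_j(x)<-\gamma$}
\State \emph{Probe:} play whichever of $\big(x,\gamma/|\underline A_j(x)|\big)$ and $b_j$ has the larger width
\Else
\State \emph{Sample:} play $a_j\sim p_j$, independently of the other agents
\EndIf
\EndFor
\State Share the data of the round
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Safety Guarantees}
We first show that one decoder is always right. We then show that the corresponding hypothesis is never discarded.

\begin{lemma}\label{lem:decode}
On every run there is a word $w^\star$ such that $h^\star=(w^\star,\ths)$ is coherent at every pull and satisfies $f_j^{h^\star}=f_j^\star$ for all $j$.
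\end{lemma}
\begin{proof}
Fix the run and choose the letters one at a time. When the decoder consults in round $t$, let the current letter be an index of $c_t$. Then $\ths\in S$ throughout. In a consulting round, $S$ is intersected with a hyperplane that does not contain it. The intersection is nonempty, so $\dim S$ drops. Hence at most $d$ letters are needed.

Every output $c_{t,k}$ satisfies $\ths\in H_{j,k}$, either because it equals $c_t$ or because $\ths\in S\subseteq H_{j,k}$. Assumption~\ref{as:sep} now gives both claims.
\end{proof}

The word $w^\star$ depends on the future, so our concentration bound must hold for all words at once. Summing over the pulls $l$ before round $t$, put
\[
L_t^\star=\sum\eta_l^2,\qquad \D_t(h)=\sum\big(f_l^h(a_l)-f_l^\star(a_l)\big)^2.
\]

\begin{lemma}\label{lem:conf}
There is an event $\Ev$ of probability at least $1-\delta/3$ on which, for all $t\le T+1$ and all $h$,
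\begin{equation}\label{eq:loss}
\tfrac12\D_t(h)-\beta\le L_t(h)-L_t^\star\le\tfrac32\D_t(h)+\beta.
\end{equation}
On $\Ev$, for every $j=(t,i)$, we have $h^\star\in\B_j$ and $\D_t(h)\le4\beta$ for all $h\in\B_j$.
\end{lemma}
\begin{proof}
For each $w$, apply Proposition~\ref{prop:sn} at level $\delta/(3N)$ to the vectors $X_l=(z_l(a_l,c_l^w),f_l^\star(a_l))\in\bR^{d+1}$. These satisfy $\|X_l\|^2\le2$. The error of $h=(w,\theta)$ at pull $l$ is $u_l=X_l^\top(\theta,-1)$. By the Cauchy--Schwarz inequality,
\[
2\Big|\sum\eta_lu_l\Big|\le2\sqrt{\Lambda(\D_t(h)+2)}\le\tfrac12\D_t(h)+\beta.
\]
Since $L_t(h)-L_t^\star=\D_t(h)-2\sum\eta_lu_l$, this proves \eqref{eq:loss}.

Now $L_t(h^\star)=L_t^\star\le\min L_t+\beta$, so $h^\star\in\B_j$. Any $h\in\B_j$ has $L_t(h)\le L_t^\star+\beta$, and so $\D_t(h)\le4\beta$.
\end{proof}

\begin{lemma}\label{lem:safety}
On $\Ev$, Constraint~\ref{con} holds and every $\X_j$ contains a maximizer of $f_j^\star$.
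\end{lemma}
\begin{proof}
Since $h^\star\in\B_j$, a blend $(x,\rho)$ earns $r_j+\rho A_j^{h^\star}(x)\ge r_j+\rho\underline A_j(x)$. In both branches of the algorithm, this is at least $r_j-\gamma\ge(1-\alpha)r_j$. A maximizer $x$ has $A_j^{h^\star}(x)\ge0$, so it lies in $\X_j$.
\end{proof}

\subsection{Regret Analysis}
We bound the number of probes, then the regret of a sampled pull, and then the total prediction error. Put
\[
\Gamma=\min\Big\{K^d,\ (41/\gamma)^d\tbinom{K+d}{d}\Big\}.
\]

\begin{lemma}\label{lem:probes}
On $\Ev$ there are at most $C\,\Gamma\Lambda(M+\Lambda/\gamma^2)$ probes.
\end{lemma}
\begin{proof}
Consider a probe $j=(t,i)$. Over $\B_j$, the predicted advantage of its candidate blend over $b_j$ has infimum $-\gamma$ and takes a nonnegative value. The two widths therefore sum to at least $\gamma$, and $a_j$ has width at least $\gamma/2$. Let $\epsilon=\gamma/5$. There is a \emph{witness} $h_j=(w_j,\theta_j)\in\B_j$ with
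\begin{equation}\label{eq:wit}
|f_j^{h_j}(a_j)-f_j^\star(a_j)|\ge\epsilon,\qquad\D_t(h_j)\le4\beta.
\end{equation}
We count the probes in two ways.

\emph{Counting by decoders.} Fix $w$, consider the probes with $w_j=w$, and write $z_j=z_j(a_j,c_j^w)$. Let $\bar\theta$ be the parameter of one of their witnesses from the last round in which they occur. Discard the at most $M$ probes of that round. Also discard those with $|z_j^\top\bar\theta-f_j^\star(a_j)|>\epsilon/2$. By \eqref{eq:wit}, there are at most $16\beta/\epsilon^2$ of the latter.

Let $m_t$ probes remain in round $t$. Let $V_t=I+\sum z_lz_l^\top$, summed over the remaining probes before round $t$. Each remaining probe $j$ of round $t$ satisfies
\[
|z_j^\top(\theta_j-\bar\theta)|\ge\epsilon/2,\qquad\|\theta_j-\bar\theta\|_{V_t}^2\le4+16\beta\le20\beta.
\]
Hence $\|z_j\|^2_{V_t^{-1}}\ge\kappa:=\epsilon^2/(80\beta)$, and $\det V_{t+1}\ge(1+m_t\kappa)\det V_t$. As $m_t\le M$,
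\[
\sum_t\frac{m_t\kappa}{1+M\kappa}\le\sum_t\log(1+m_t\kappa)\le d\log(1+n)\le\Lambda.
\]
So $\sum_tm_t\le\Lambda(M+1/\kappa)$. Summing over $w$ gives the bound with $N=K^d$ in place of $\Gamma$.

\emph{Counting by polynomials.} Cover the unit ball by at most $(1+8/\epsilon)^d\le(41/\gamma)^d$ balls of radius $\epsilon/4$. Consider the probes whose $\theta_j$ lies in one ball, with center $\bar\theta$. For such a probe $l=(t,i)$, call $k$ \emph{close} if $|z_l(a_l,c_{t,k})^\top\bar\theta-f_l^\star(a_l)|\le\epsilon/2$. Define a polynomial of degree at most $K$ by
\[
P_l(\theta)=\prod_{k\text{ close}}\big(\phi_i(b_l,c_{t,k})^\top\theta-r_l\big).
\]
If $P_j(\theta_j)=0$, coherence at $j$ would put $f_j^{h_j}(a_j)$ within $3\epsilon/4$ of $f_j^\star(a_j)$. So $P_j(\theta_j)\ne0$.

Suppose that $l$ belongs to an earlier round than $j$ and $P_l(\theta_j)\ne0$. By coherence at $l$, the index decoded by $w_j$ is not close. Thus $h_j$ errs by at least $\epsilon/4$ at $l$. By \eqref{eq:wit}, this happens for at most $64\beta/\epsilon^2$ probes $l$.

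Order the probes lexicographically. Each $j$ has at most $M-1+64\beta/\epsilon^2$ predecessors $l$ with $P_l(\theta_j)\neq0$. Greedy coloring therefore splits the probes into at most $M+64\beta/\epsilon^2$ classes, in each of which the matrix $(P_l(\theta_j))$ is triangular with nonzero diagonal. The polynomials of a class are linearly independent, so the class has at most $\binom{K+d}{d}$ members. Summing over classes and balls completes the proof.
\end{proof}

\begin{lemma}\label{lem:dec}
Every sampled pull satisfies
\[
\max_{x\in\X_j}f_j^\star(x)-\bE_{p_j}f_j^\star\le\frac{2q}\lambda+\frac\lambda2\,\bE_{p_j}(f_j^\star-\hat f_j)^2.
\]
\end{lemma}
\begin{proof}
Drop the index $j$, and put $\Sigma=\bE_p[vv^\top]$ and $g=f^\star-\hat f$. Differentiating \eqref{eq:p} toward the point mass at $x$ gives
\[
\hat f(x)-\bE_p\hat f\le\big(q-\|v(x)\|^2_{\Sigma^{-1}}\big)/\lambda.
\]
The function $g$ is a linear combination of the coordinates of $v$. Hence
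\[
g(x)\le\|v(x)\|_{\Sigma^{-1}}(\bE_pg^2)^{1/2}\le\|v(x)\|^2_{\Sigma^{-1}}/\lambda+\tfrac\lambda4\bE_pg^2.
\]
Finally, $-\bE_pg\le1/\lambda+\frac\lambda4\bE_pg^2$. Add the three inequalities.
\end{proof}

Let $E_t=\sum_j\bE_{p_j}(f_j^\star-\hat f_j)^2$, summed over the sampled pulls of round $t$. The median lets us control this error although all $M$ agents act before any of them receives feedback.

\begin{lemma}\label{lem:est}
On $\Ev$, outside an event of probability at most $\delta/3$, we have $\sum_t\min\{E_t,1\}\le C\Lambda$.
\end{lemma}
\begin{proof}
Condition on the past, on $c_t$ and on the reports of round $t$. Summing over the sampled pulls of the round, let
\[
U(h)=\sum_j\bE_{p_j}\min\big\{(f_j^h-f_j^\star)^2,(\hat f_j-f_j^\star)^2\big\}\le E_t.
\]
For each $j$ and $x$, at least half of the mass of $\pi_t$ errs by at least as much as the median. So $\bE_{\pi_t}U\ge E_t/2$, and consequently $\pi_t(U\ge E_t/4)\ge1/3$.

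Let $Z_t=\int e^{-(L_t(h)-L_t^\star)/4}d\pi_1(h)$. A pull at which $h$ has error $u\in[-2,2]$ multiplies the integrand by $e^{-(u^2-2\eta u)/4}$. Averaged over the noise, this factor is at most $e^{-u^2/8}\le1-u^2/16$. By independence across agents,
\[
\bE[Z_{t+1}/Z_t]\le\bE_{\pi_t}e^{-U/16}\le1-\tfrac13\big(1-e^{-E_t/64}\big)\le e^{-\min\{E_t,1\}/384}.
\]
Since $Z_1=1$, Markov's inequality shows that, with probability at least $1-\delta/3$,
\[
\sum_t\min\{E_t,1\}\le384\log\frac{3}{\delta Z_{T+1}}.
\]

Consider the hypotheses $(w^\star,(1-n^{-1/2})\ths+n^{-1/2}\theta')$ with $\|\theta'\|\le1$. They have $\pi_1$-mass $N^{-1}n^{-d/2}$ and satisfy $\D_{T+1}\le4$. On $\Ev$, inequality \eqref{eq:loss} gives $Z_{T+1}\ge N^{-1}n^{-d/2}e^{-(6+\beta)/4}\ge e^{-C\Lambda}$.
\end{proof}

\begin{theorem}\label{thm:upper}
With probability at least $1-\delta$, Algorithm~\ref{alg} satisfies Constraint~\ref{con} and
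\[
\Rc\le C\sqrt{qMT\Lambda}+C\,\Gamma\Lambda\big(M+\Lambda/\gamma^2\big)
=\widetilde O\Big(d\sqrt{KMT}+K^d\big(dM+d^2/\gamma^2\big)\Big).
\]
If the constraint is dropped, the variant that takes $\X_j=\A$ and never probes has $\Rc=\widetilde O(d\sqrt{KMT}+dM)$ with the same probability.
\end{theorem}
\begin{proof}
Safety follows from Lemma~\ref{lem:safety}. Each probe costs at most $1$, and Lemma~\ref{lem:probes} counts them. By Lemmas~\ref{lem:safety} and~\ref{lem:dec}, the conditional expected regrets of the sampled pulls sum to at most
\[
\sum_t\min\Big\{M,\frac{2qM}\lambda+\frac{\lambda E_t}2\Big\}
\le\frac{2qn}\lambda+\Big(\frac\lambda2+M\Big)\sum_t\min\{E_t,1\}.
\]
By Lemma~\ref{lem:est}, this is at most $C\sqrt{qn\Lambda}+CM\Lambda$. By the Azuma--Hoeffding inequality, sampling adds at most $\sqrt{2n\log(3/\delta)}$, except with probability $\delta/3$. The same argument applies to the variant, which has no probes.
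\end{proof}

\section{Lower Bounds}
In this section the noise is standard Gaussian and $r_l=1/32$. All agents have the same feature map and receive the same report. An \emph{idle} round has a single context, in which every action has feature $e_1/10$. It contributes no regret.

\subsection{The Cost of Decoding}
\begin{theorem}\label{thm:sqrt}
Let $d\ge4$, $K\ge16$ and $T\ge Kd^2$. For every algorithm, safe or not, there is an instance with a fixed baseline action on which $\bE\Rc\ge c_0\,d\sqrt{KMT}$.
\end{theorem}
\begin{proof}
\emph{The instance.} Put
\[
D=\lfloor(d-1)/3\rfloor,\qquad\ell=\lfloor T/D\rfloor,\qquad m=8M\ell/K,\qquad\tau^2=1/(8m).
\]
Then $D\ge d/6$, $\ell\ge T/(2D)$ and $72MD\le m\le M\ell/2$.

Draw $w_1,\dots,w_D$ independently and uniformly from $\bZ_K$. Independently, draw $\zeta$ from $N(0,\tau^2I_D)$ conditioned on $\|\zeta\|\le1/8$. By Markov's inequality, the conditioning event has probability at least $1/2$. Padding with zeros, let
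\[
\ths=\big(\tfrac12,u_1,\dots,u_D,\zeta\big),\qquad
u_l=\frac{(\cos\vartheta_l,\sin\vartheta_l)}{2\sqrt D},\qquad\vartheta_l=\frac{2\pi(w_l+1/4)}K.
\]

There are $D$ blocks of $\ell$ rounds, followed by idle rounds. Let $\G_l$ consist of the data before block $l$, the agents' random seeds, and $w_1,\dots,w_{l-1}$. Put $\hat\zeta_l=\bE[\zeta\mid\G_l]$. This does not depend on the seeds given the data, so the environment can compute it.

In block $l$ the context $k$ is uniform on a copy of $\bZ_K$. Apart from the baseline, the actions are pairs $(k',x)$ with $k'\in\bZ_K$ and $x\in\{\pm D^{-1/2}\}^D$. The mean rewards are
\[
\text{baseline: }\ \frac1{20}+\frac{\cos(2\pi k/K-\vartheta_l)}{100\sqrt D},\qquad
(k',x):\ \frac14+\frac{\mathbf 1\{k'=k\}}2\,x^\top(\zeta-\hat\zeta_l).
\]
Both are inner products of $\ths$ with features of norm at most $1$ that depend only on $l$, $k$, $\hat\zeta_l$ and the action. Because of the shift by $1/4$, the baseline reward is an injective function of $k-w_l\in\bZ_K$. So Assumption~\ref{as:sep} holds, and the law of the report does not depend on $\ths$.

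Call a pull a \emph{hit} if it uses an action with $k'=k$. The block is \emph{closed} after the first round in which its number of hits reaches $m$, and its remaining rounds are idle. Each block thus has at most $2m$ hits.

\emph{The vector $\zeta$ stays uncertain.} Given $w$, the posterior of $\zeta$ at any time is its prior times a Gaussian likelihood. By Proposition~\ref{prop:bl}, its covariance is at most $\tau^2I$. A hit therefore carries at most $\frac12\log(1+\tau^2/4)\le\tau^2/8$ nats about $\zeta$, and other pulls carry none. Hence $I(\zeta;\G_l)\le2mD\tau^2/8=D/32$.

The prior density is at most $\tau^{-D}$. So an $\ell_1$-ball of radius $D\tau/300$ has prior mass at most $(2e/300)^D\le e^{-4D}$. By Proposition~\ref{prop:fano},
\[
\bP\big(\|\zeta-\hat\zeta_l\|_1\le D\tau/300\big)\le\frac{D/32+\log2}{4D}\le\frac14.
\]

\emph{Blocks are seldom closed.} Let $P$ be the joint law of the parameter and the data through block $l$. Let $Q$ be this law when every action $(k',x)$ has mean $1/4$ in block $l$.

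Couple $Q$ with a run in which block $l$ is never closed. Given $\G_l$, the reports and actions of that run are independent of $(w_l,\zeta)$, and $w_l$ is uniform and independent of $\zeta$. Each pull is then a hit with probability at most $1/K$. Thus $Q(\text{closed})\le M\ell/(Km)=1/8$. The same independence and the covariance bound give $\mathrm{KL}(Q\|P)\le2m\tau^2/8=1/32$. By Pinsker's inequality, $P(\text{closed})\le1/4$.

\emph{The regret.} With probability at least $1/2$, block $l$ is not closed and $\|\zeta-\hat\zeta_l\|_1>D\tau/300$. At least $M\ell/2$ of its pulls are then not hits. Each of these costs at least $\|\zeta-\hat\zeta_l\|_1/(2\sqrt D)\ge\sqrt D\tau/600$. Summing over blocks, the average regret under the prior is at least $c_0D^{3/2}\sqrt{KM\ell}\ge c_0d\sqrt{KMT}$.
\end{proof}

\subsection{The Cost of Safety}
\begin{theorem}\label{thm:safe}
Let $\alpha\le1/8$ and $\delta\le1/16$, and fix a $\delta$-safe algorithm.
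\begin{enumerate}
\item[(a)] Let $K\ge2d$ and $\nu=\lfloor K/(2d)\rfloor+1$. There is an instance on which
\[
\bE\Rc\ge\bE R_T\ge c_0\min\{\nu^d(M+\alpha^{-2}),\,MT\}.
\]
\item[(b)] Let $d\ge2$, $K\ge2d^5$ and $T\ge d$. There is an instance with three actions and a fixed baseline action, in which distinct baseline rewards differ by at least $1/(100d^6)$, and
\[
\bE\Rc\ge c_0\min\{2^d(M+\alpha^{-2}),\,MT/d\}.
\]
\end{enumerate}
In both cases the distributions $\mu_t$ are fixed in advance.
\end{theorem}

Both parts use the following structure. Put $\xi=1/(100nd)$. Each context has a \emph{label} in $\{0,1\}$. There are two \emph{risky} actions $x^0$ and $x^1$. The feature of $x^g$ is $e_1$ in contexts with label $g$, and $0$ in the others.

A \emph{trap family} consists of instances $0,1,\dots,J$ with common features, and distributions $\mu^1,\dots,\mu^J$ under which the label is uniform. We require the following under each $\mu^v$.
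\begin{enumerate}
\item[(i)] Every instance satisfies Assumptions~\ref{as:bound} and~\ref{as:sep} and has $|\ths_1-1/2|\le\xi$. Its baseline action is not risky. The mean of each non-risky action is determined by the report, lies in $[1/32,1/16]$, and is within $\xi$ of the reported reward.
\item[(ii)] The report has the same law in all instances.
\item[(iii)] In each instance the report determines the label. All instances agree on this label, except that instance $v$ gives the opposite label on a set of \emph{critical} reports of probability $p$.
\end{enumerate}
Thus ruling out one instance says almost nothing about the others.

\begin{lemma}\label{lem:trap}
Let $\alpha\le1/8$ and $\delta\le1/16$. Suppose that a trap family exists for which $1/p$ is an integer at most $T$. Then, for a fixed sequence of distributions, every $\delta$-safe algorithm has
\[
\bE\Rc\ge c_0\min\{J(M+\alpha^{-2}),\,pMT\}
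\]
on instance $0$. If $p=1$, the same bound holds for $\bE R_T$.
\end{lemma}
\begin{proof}
Put $m=\min\{\lceil1/(8M\alpha^2)\rceil,\lfloor pT\rfloor\}$ and $J'=\min\{J,\lfloor pT/m\rfloor\}$. For $v=1,\dots,J'$, phase $v$ uses $\mu^v$ for $m/p$ rounds. The remaining rounds are idle. Note that
\[
J'mM\ge c_0\min\{J(M+\alpha^{-2}),pMT\}.
\]
It therefore suffices to show that each phase costs $c_0mM$ in expectation.

Call a pull \emph{bold} if it puts weight $\rho>\alpha$ on a risky action. Fix $v$. Let $F$ be the event that a bold pull occurs in one of the first $m$ critical rounds of phase $v$. For $u\in\{0,v\}$, let $F_u$ be the event that, in the first such round with a bold pull, some bold pull uses the risky action that pays $0$ in instance $u$. By (iii), $F=F_0\cup F_v$. Such a pull violates Constraint~\ref{con} in instance $u$, so $\bP_u(F_u)\le\delta$.

Cut the record at the earliest of three times: just before the rewards of that round, just before the rewards of the $m$th critical round of the phase, and the end of the phase. The cut record determines $F_v$. Reports have the same law in instances $0$ and $v$. Given the report, the two means of a recorded reward differ by at most $2\xi$. The exceptions are at most $(m-1)M$ pulls in critical rounds of phase $v$, where they differ by at most $0.51\alpha$. The divergence between the two laws of the cut record is thus at most
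\[
\tfrac12(m-1)M(0.51\alpha)^2+2n\xi^2\le1/32.
\]
By Pinsker's inequality, $\bP_0(F)\le2\delta+1/8\le1/4$.

A binomial variable with integer mean has that mean as a median. So the phase has at least $m$ critical rounds with probability at least $1/2$. With probability at least $1/4$, it therefore has $m$ rounds without a bold pull. A pull that is not bold earns at most $1/16+0.51/8<0.127$, while the best action earns at least $0.49$. This proves the first claim.

If $p=1$, every round of the phase is critical. The benchmark in $R_T$ earns at least $0.245$ per pull in expectation. The agents earn at most $\frac34(0.127)+\frac14(0.51)<0.223$. This proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:safe}(a)]
The instances are indexed by words $w\in\{0,\dots,\nu-1\}^d$, with the zero word as instance $0$. The number $\sigma_l(w)=\sum_{s\le l}w_s\nu^{-s}\in[0,1)$ encodes the first $l$ letters. Put $u_1=e_1$ and $u_l=e_1+e_l$ for $l\ge2$. Define $\theta^w$ by
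\[
u_l^\top\theta^w=\tfrac12+\xi\sigma_l(w),\qquad l\in[d].
\]
Every coordinate of $\theta^w-e_1/2$ is at most $\xi$ in absolute value. For $\kappa\in[0,1]$, let $B_{l,\kappa}=u_l/(10+20\xi\kappa)$. Then $B_{l,\kappa}^\top\theta^w$ is within $\xi$ of $1/20$. It equals $1/20$ exactly when $\sigma_l(w)=\kappa$.

Fix $v\ne0$. Classify the words $w\ne v$ by the first position at which they differ from $v$ and by their letter there. There are $k=d(\nu-1)\le K/2$ classes, each of the form $\{w:\sigma_l(w)=\kappa\}$. Let $G=\bZ_2\times\bZ_k$, and define $B:G\to\bR^d$ as follows.
\begin{itemize}
\item The vectors $B(0,s)$, $s\in\bZ_k$, are the $B_{l,\kappa}$ of these $k$ classes.
\item $B(1,0)=B_{d,\sigma_d(v)}$, and $B(1,s)=B_{1,1}$ for $s\ne0$.
\end{itemize}
For each $w$, exactly one element $\psi(w)\in G$ satisfies $B(\psi(w))^\top\theta^w=1/20$. Its first coordinate is $\mathbf 1\{w=v\}$.

Let $\mu^v$ be uniform on a copy of $G$, with the first coordinate as the label. The non-risky actions are $x_s$, $s\in G$, with $\phi(x_s,c)=B(c-s)$. The baseline selects the unique non-risky action with mean $1/20$, namely $s=c-\psi(w)$.

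The report is $(x_s,1/20)$ with $s$ uniform, which gives (ii). Only the true context reproduces the report, so Assumption~\ref{as:sep} and (i) hold. The label is $s_1+\mathbf 1\{w=v\}$ modulo $2$, which gives (iii) with $p=1$. Apply Lemma~\ref{lem:trap} with $J=\nu^d-1$.
\end{proof}

In part (a), the choice of baseline action conceals the parameter. In part (b) that action is fixed, so the context distribution must do this itself. We need polynomially many atoms whose projections in $2^{d-1}$ directions have exactly the same law, and whose labels flip in one direction only. We combine a cube of permutations with a parity construction, modeled on the switching components of discrete tomography \cite{HK}.

\begin{proof}[Proof of Theorem~\ref{thm:safe}(b)]
Put $D=d-1$. The instances are $\theta^w=(1/2,\,w/(2\sqrt d))$ for $w\in\{0,1\}^D$. Fix $v\neq0$ and let $\chi_l=\mathbf 1\{w_l\ne v_l\}$, which is affine in $w$.

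\emph{Permutations.} Define the affine functions
\[
s_0(w)=\sum_{l=1}^D\chi_l,\qquad s_k(w)=k(1-\chi_k)+\sum_{l>k}\chi_l\quad(k\in[D]).
\]
For every $w$, the values $s_0,\dots,s_D$ are a permutation of $0,\dots,D$. This follows by induction on $D$. If $\chi_D=0$, the earlier values are unchanged and $s_D=D$. If $\chi_D=1$, they all rise by one and $s_D=0$. Moreover, $s_0(w)=0$ exactly when $w=v$.

\emph{Parities.} Let $\omega_l$ be the largest power of two dividing $l$, and let $\omega=\max_{l\le D}\omega_l\le D$. For $I\subseteq[D]$, define the affine function
\[
Q_I(s)=\sum_{l\in I}\frac{l-s}{\omega_l}.
\]
Each $l/\omega_l$ is odd, so $Q_I(0)\equiv|I|\pmod2$. For $s\in[D]$, adding $s$ to $I$ or removing it changes the parity of $|I|$ and preserves $Q_I(s)$. Hence, if $I$ is uniform among the sets of a given parity, the law of $Q_I(s)$ does not depend on that parity.

\emph{The distribution $\mu^v$.} Draw $g\in\{0,1\}$ and $k\in\{0,\dots,D\}$ uniformly and independently. Draw $I$ uniformly subject to $|I|\equiv g+\mathbf 1\{k=0\}\pmod 2$. The context is $(g,k,Q_I)$ and its label is $g$. The intercept of $Q_I$ is an integer in $[0,D^2]$, and its slope is a multiple of $1/\omega$ in $[-D,0]$. So there are at most $2d^5$ contexts.

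With $s=s_k(w)$, let the baseline reward be
\[
\frac1{20}+\frac{Y(w)}{100d^6},\qquad Y(w)=s+d\,gs+d^2\omega\,Q_I(s).
\]
For a fixed context, $Y$ is affine and integer-valued on the cube, with $|Y|\le d^5$. The absolute values of its linear coefficients therefore sum to at most $2d^5$. So the reward lies in $[0.04,0.06]$, and it is the inner product of $\theta^w$ with a feature of norm less than $1$. Since $0\le s,gs<d$, the report is equivalent to the triple $(s,\,gs,\,Q_I(s))$.

\emph{Verification.} For every $w$, the value $s$ is uniform on $\{0,\dots,D\}$ and determines $k$.
\begin{itemize}
\item Given $s\ne0$, the variable $Q_I(s)$ is independent of $g$, and its law depends only on $s$. The label is $gs/s$ in every instance.
\item Given $s=0$, the set $I$ is uniform among all subsets, and the triple is $(0,0,Q_I(0))$. Here $k=0$ exactly when $w=v$. The label is therefore $Q_I(0)+\mathbf 1\{w=v\}$ modulo $2$.
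\end{itemize}
This proves (ii), and it proves (iii) with $p=1/d$. The report determines the label and hence all three rewards, so (i) holds. Apply Lemma~\ref{lem:trap} with $J=2^{d-1}-1$.
\end{proof}

\begin{corollary}\label{cor}
Fix $d\ge4$ and $r_l=1/32$. Let $K\ge\max\{16,2d\}$, $\alpha\le1/8$ and $\delta\le1/16$. For all $M$ and $T$, the minimax expected clairvoyant regret of $\delta$-safe algorithms is
\[
\widetilde\Theta\Big(\min\big\{MT,\ \sqrt{KMT}+K^d(M+\alpha^{-2})\big\}\Big),
\]
with constants depending only on $d$.
\end{corollary}
\begin{proof}
For the upper bound, run Algorithm~\ref{alg} at level $\min\{\delta,1/n\}$ and use $\Rc\le MT$. For $T\ge Kd^2$, the lower bound follows from Theorems~\ref{thm:sqrt} and~\ref{thm:safe}(a). For $T<Kd^2$ we have $MT\le d^2K^dM$, so Theorem~\ref{thm:safe}(a) alone gives a bound of order $MT$.
\end{proof}

\begin{remark}
The bounds also identify the base of the exponential when $d$ grows. For fixed $\alpha$ and all $K\ge2d$, the lower bound has the factor $\nu^d\ge(K/2d)^d$. The upper bound has the factor $\Gamma\le\big(82eK/(\gamma d)\big)^d$.
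\end{remark}

\begin{remark}
Take $K=2d$, $M=1$, $T=2^d$ and $\alpha=1/8$ in Theorem~\ref{thm:safe}(a). Every safe algorithm then has $\bE R_T\ge c_0T$, although the baseline reward is constant. So Lemma~3 and Theorem~3 of \cite{LM}, which assert safety and regret $O(d\sqrt{MT}\log^2T)$, cannot both hold as stated. The algorithm of \cite{LM} also mixes the baseline with a random unit vector, at weight below $\alpha$. Our proof covers such plays, since they earn less than $0.127$ and their means in instances $0$ and $v$ differ by at most $\xi\sqrt d$. The proof of that lemma passes from an inequality in the realized context to the same inequality averaged over $\mu_t$. This step fails for the risky actions.
\end{remark}

\section{Inexact or Unknown Baseline Reward}
Lemma~\ref{lem:decode} uses exact baseline rewards, as provided in \cite{LM}. A margin can replace exactness. Suppose that the agents receive $\tilde r_j$ with $|\tilde r_j-r_j|\le\Delta/4$, for a known $\Delta>0$. Suppose also that the conclusion of Assumption~\ref{as:sep} holds whenever $|\phi_i(b_j,c_{t,k})^\top\ths-r_j|\le\Delta$.

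We change Algorithm~\ref{alg} in two places. First, the decoders are the points $w$ of a $\Delta/4$-net of the unit ball, of size $N\le(1+8/\Delta)^d$. Decoder $w$ outputs a context that minimizes $|\phi_i(b_j,c_{t,k})^\top w-\tilde r_j|$. Second, coherence is dropped from the definition of $\B_j$.

\begin{theorem}\label{thm:round}
With probability at least $1-\delta$, the modified algorithm satisfies Constraint~\ref{con} and
\[
\Rc\le C\sqrt{qMT\Lambda}+C(1+8/\Delta)^d\Lambda\big(M+\Lambda/\gamma^2\big),
\]
where $\Lambda$ is defined with the new $N$. The leading term depends only logarithmically on $1/\Delta$.
\end{theorem}
\begin{proof}
Let $w^\star$ be a net point within $\Delta/4$ of $\ths$. Under $w^\star$, the true context has mismatch at most $\Delta/2$, and so does the output. The true baseline reward of the output is thus within $\Delta$ of $r_j$. Hence $h^\star=(w^\star,\ths)$ predicts $f_j^\star$ at every pull.

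This replaces Lemma~\ref{lem:decode}. The rest of the algorithm does not use $r_j$. The rest of the analysis needs coherence only for the second count in Lemma~\ref{lem:probes}, so we use the first count.
\end{proof}

The instances of Theorem~\ref{thm:safe}(b) have margin $\Delta=1/(200d^6)$. So the exponential cost does not come from exponentially small differences between reports. Finally, we consider withholding the baseline reward, as in Section~V of \cite{LM}.

\begin{prop}\label{prop:unknown}
Let $\alpha\le1/8$ and $\delta\le1/16$. There is an instance with $d=1$ and $K=2$ on which every $\delta$-safe algorithm that is not told $r_j$ has $\bE R_T\ge5MT/64$. On the same instance, Algorithm~\ref{alg} at level $\min\{\delta,1/n\}$ has
\[
\bE R_T\le-MT/4+\widetilde O\big(\sqrt{MT}+M+\alpha^{-2}\big).
\]
\end{prop}
\begin{proof}
Let $\ths=1/2$. Take two equally likely contexts with labels $0$ and $1$. The actions are $x^0$, $x^1$, and a fixed baseline that pays $1/20$ in one context and $1/16$ in the other. The benchmark in $R_T$ earns $1/4$ per pull in expectation, and the clairvoyant earns $1/2$. Theorem~\ref{thm:upper} gives the second claim.

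Without $r_j$, the blends are independent of the current context. The first round with a bold pull then contains a violation with probability at least $1/2$. So a bold pull occurs with probability at most $2\delta\le1/8$. Other pulls earn at most $1/8$. The expected reward per pull is therefore at most $\frac78\cdot\frac18+\frac18\cdot\frac12=\frac{11}{64}$.
\end{proof}

\section{Conclusion}
A separating baseline lets conservative agents compete with a clairvoyant, although they never see a context. The leading regret term is $d\sqrt{KMT}$, up to logarithms. Safety adds a cost that is exponential in the dimension, of order $K^d(M+\alpha^{-2})$ for fixed $d$.

Our results are statistical. The algorithm enumerates its decoders and synchronizes in every round, and we have not optimized computation or communication. Two questions remain open. One is the cost of safety when $K$ is much smaller than $d$. The other is the exact exponent of $K$ when the baseline action is fixed.

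\appendices
\section{Toy Example}\label{app:toy}
Let $d=K=2$, with contexts $c\in\{1,2\}$ equally likely and baseline feature $e_c$. Let $\ths$ be either $(0.2,0.4)$ or $(0.4,0.2)$. In both cases the reported reward is uniform on $\{0.2,0.4\}$, so no number of reports identifies $\ths$. The report $0.2$ means context $1$ in the first case and context $2$ in the second.

Consider an action with feature $(0.7,0.7)$ in context $1$ and feature $0$ in context $2$. After the report $0.2$, it earns $0.42$ in the first case and $0$ in the second. A blend of weight $\alpha$ is safe in both cases, and order $\alpha^{-2}$ such pulls tell them apart. Theorem~\ref{thm:safe} forces exponentially many tests of this kind, one after another.

\section{Preliminaries}
\begin{prop}[Theorem 1 of \cite{APS}]\label{prop:sn}
Let $X_l$ be predictable vectors and let $\eta_l$ be conditionally $1$-subGaussian. Put $V_m=I+\sum_{l\le m}X_lX_l^\top$. With probability at least $1-\delta$, for all $m$,
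\[
\Big\|\sum_{l\le m}\eta_lX_l\Big\|^2_{V_m^{-1}}\le\log\det V_m+2\log(1/\delta).
\]
\end{prop}
\begin{prop}[Brascamp--Lieb \cite{BL}]\label{prop:bl}
If a probability density is proportional to $e^{-\|\zeta\|^2/(2\tau^2)}$ times a log-concave function, then its covariance is at most $\tau^2I$.
\end{prop}
\begin{prop}[Fano's inequality]\label{prop:fano}
Let $S(\G)$ be a set determined by $\G$ whose mass under the law of $\zeta$ is always at most $\varepsilon<1$. Then
\[
\bP(\zeta\in S(\G))\le\frac{I(\zeta;\G)+\log2}{\log(1/\varepsilon)}.
\]
\end{prop}
\begin{proof}
Compare the joint law of $(\zeta,\G)$ with the product of its marginals, and apply the data processing inequality to the event $\{\zeta\in S(\G)\}$.
\end{proof}

\end{document}
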